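# STOCHASTIC PROGRAMS WITH RECOURSE: ON THE NUMBER OF SCENARIOS NEEDED TO APPROXIMATE THE EPIGRAPH OF THE OBJECTIVE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In the stochastic programs with recourse of Walkup and Wets [16], one minimizes $c\cdot x+Q(x)$ over a polyhedron $X\subset R^n$, where

$$Q(x)=\int_\Xi Q(x,\xi)\,d\mu,\qquad Q(x,\xi)=\inf\{q\cdot y\mid Wy=p-Tx,\ y\ge 0\},$$

and all of the data $\xi=(p,q,T,W)$ may be random. In [17] they proved that $Q$ is lower semicontinuous if it is nowhere $-\infty$, and gave an example in which it is discontinuous. In that example no objective with finitely many scenarios approximates $Q$ uniformly, even on a bounded part of a level set. What remains to be approximated is the closed epigraph.

We show that, for bounded $X$ and recourse costs with an integrable lower bound, the number of scenarios this requires depends only on the accuracy and on $n$. We find its exact order for every $n\ne3$. For $n=3$ our bounds differ by one logarithmic factor.

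Let $B$ be the closed unit ball of $R^n$. We assume throughout:

(A) $X\subset B$, $Q$ is finite at some point of $X$, and $Q(x,\xi)\ge-\alpha(\xi)$ on $X$ for some integrable $\alpha$.

The last condition holds if $q\ge0$. It also holds under the hypothesis of [17] whenever the set $\{Q<+\infty\}$ has an interior point (see §4). Nothing is assumed about complete recourse, Lipschitz constants, variances, the size of the second stage, or the number of random variables.

For a probability measure $\nu$ on finitely many points of $\Xi$, called *scenarios*, let $Q_\nu(x)=\int Q(x,\xi)\,d\nu$. Let $m=\min_XQ$.

DEFINITION 1. The measure $\nu$ is an *$\varepsilon$-model* of the program if:

(i) for each $x\in X$ with $Q(x)\le m+1$ there is $x'\in X$ with $|x'-x|\le\varepsilon$ and $Q_\nu(x')\le Q(x)+\varepsilon$;

(ii) for each $x\in X$ with $Q_\nu(x)\le m+1$ there is $x'\in X$ with $|x'-x|\le\varepsilon$ and $Q(x')\le Q_\nu(x)+\varepsilon$.

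This is a form of the epigraphical distance of Attouch and Wets [2]. The radius 1 and the height 1 merely fix the units. If $\varepsilon\le\frac12$ and $|c|\le\frac14$, then (i) and (ii) place every minimizer of $c\cdot x+Q_\nu(x)$ on $X$ within $\varepsilon$ of a feasible, $3\varepsilon$-optimal decision of the original program.

THEOREM 1. *Let $N_n(\varepsilon)$ be the least $N$ such that every program with $n$ first-stage variables satisfying* (A) *has an $\varepsilon$-model with at most $N$ scenarios. As $\varepsilon\to0$,*

$$N_1(\varepsilon)\asymp\varepsilon^{-1/2},\qquad N_2(\varepsilon)\asymp\varepsilon^{-4/5},\qquad N_n(\varepsilon)\asymp\varepsilon^{-(n-1)/2}\log\frac1\varepsilon\quad(n\ge4).$$

*The order of $N_3(\varepsilon)$ lies between $\varepsilon^{-1}\log(1/\varepsilon)$ and $\varepsilon^{-1}\log^2(1/\varepsilon)$.*

The implied constants, and all constants denoted by $C$, depend only on $n$. For $n\ge4$ the logarithm disappears if only optimal values are wanted. Put $v(c)=\min_X(c\cdot x+Q(x))$, and define $v_\nu$ likewise.

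THEOREM 2. *Let $V_n(\varepsilon)$ be the least $N$ such that every program with $n$ first-stage variables satisfying* (A) *admits a measure $\nu$ with at most $N$ scenarios for which $|v_\nu(c)-v(c)|\le\varepsilon$ for all $c\in B$. As $\varepsilon\to0$,*

$$V_1(\varepsilon)\asymp\varepsilon^{-1/2},\qquad V_2(\varepsilon)\asymp\varepsilon^{-4/5},\qquad V_n(\varepsilon)\asymp\varepsilon^{-(n-1)/2}\quad(n\ge4).$$

*The order of $V_3(\varepsilon)$ lies between $\varepsilon^{-1}$ and $\varepsilon^{-1}\log(1/\varepsilon)$.*

These are existence theorems. Sampling from $\mu$ admits no such bounds, since a scenario of arbitrarily small probability may carry most of the cost.

Earlier results in comparable generality, such as the epi-consistency theorem of King and Wets [8], give no rate. The rates obtained from quantization require regularity of the cost in $\xi$; see [13]. Without relatively complete recourse, the bounds of [5] and [9] control the probability of infeasibility, which does not control the distance between epigraphs.

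The closest results come from convex geometry and concern two special cases. For constraints alone, Dudley [6] and Bronshtein and Ivanov [4] showed that a convex body can be approximated by a polytope with $O(\varepsilon^{-\beta})$ facets or vertices. For costs $(a\cdot x-b)^+$ with bounded data, the work of Matoušek [11] and Siegel [15] on zonoids gives $O(\varepsilon^{-\gamma})$ terms, matching the lower bound for zonoids in [3]. Here and below

$$\beta=\frac{n-1}2,\qquad\gamma=\frac{2n}{n+3}.$$

Our theorems say that the exponent for all programs satisfying (A) is $\max(\beta,\gamma)$. The two exponents cross at $n=3$. For $n\ge2$ their maximum is less than $n/2$, the exponent for approximating a smooth, strongly convex function by affine pieces.

The proof rests on a lemma about arbitrary convex functions. It separates a region where $\varphi$ is controlled on a neighborhood, after an affine change of scale, from a remainder that needs no more test points than the boundary of a convex body. We call $\varphi$ *closed* if it is lower semicontinuous, convex, nowhere $-\infty$ and somewhere finite. We write $\varphi^*$ for its conjugate and put $\ell_g(x)=g\cdot x-\varphi^*(g)$. For a parallelotope $P$, let $x_P$ be its center and $2P$ its dilate by the factor 2 about $x_P$.

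LEMMA. *Let $\varphi$ be closed and equal to $+\infty$ outside $B$, and let $0<\varepsilon\le1$. There are sets $Y\subset\operatorname{dom}\varphi$ and $G\subset B$ of at most $C\varepsilon^{-\beta}$ points, and for each $t=2\varepsilon,4\varepsilon,8\varepsilon,\dots$ less than 8 a family $\mathscr P_t$ of at most $Ct^{-\beta}$ parallelotopes, with the following properties. Let $U$ be the union of all the parallelotopes.*

(a) *If $P\in\mathscr P_t$, then $\varphi$ is finite on $2P$, and $\varphi(x_P+v)+\varphi(x_P-v)-2\varphi(x_P)\le2t$ whenever $x_P+v\in2P$.*

(b) *For each $g\in B$ there is $y\in Y\cup U$ with $\varphi(y)\le\ell_g(y)+C\varepsilon$.*

(c) *For each $x\in B\setminus U$ there is $g'\in G$ with $\ell_{g'}(x)\ge\max_{g\in B}\ell_g(x)-C\varepsilon$.*

The lemma is proved in §2. Section 3 shows how to discard scenarios while controlling the error on many parallelotopes at once. The upper bounds follow in §4. The lower bounds come from two examples in §5, both with simple recourse and a single second-stage constraint.

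**2. Proof of the lemma.** For a closed function $\varphi$ put

$$\Gamma(x,g)=\varphi(x)+\varphi^*(g)-g\cdot x .$$

This is nonnegative and convex in $g$, and it vanishes exactly when $g$ is a subgradient at $x$. When the terms on the right are finite,

$$\Gamma(x,g')+\Gamma(x',g)=\Gamma(x,g)+\Gamma(x',g')+(x-x')\cdot(g-g').\tag{1}$$

We shall count in the variable $x+g$. This is Minty's parametrization [12], the analogue for functions of the device used in [4] and [6]. Our parallelotopes play the role of the Macbeath regions in the cap coverings of [7] and [1].

PROPOSITION 1. *Let $\varphi$ be any closed function and let $0<t\le8$. Consider a family of pairs $(x,S)$, where $x\in B$, $S$ is a compact convex subset of $2B$ of diameter at least 1, and $\Gamma(x,\cdot)\le t$ on $S$. There is a subfamily of at most $Ct^{-\beta}$ pairs in which each $(x,S)$ has a representative $(x',S')$ satisfying*

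$$\Gamma(x',\cdot)\le8(n+1)t\ \text{ on }S,\qquad\Gamma(x,\cdot)\le8(n+1)t\ \text{ on }S'.$$

*Proof.* Let $b$ be the centroid of $S$ in its affine hull. Every affine function $a$ that is nonnegative on $S$ satisfies $\max_Sa\le(n+1)a(b)$. Shrink a diameter of $S$ toward $b$ by the factor $\frac12$. This gives a segment $\sigma\subset S$ of length at least $\frac12$ such that, for every such $a$,

$$\max_Sa\le2(n+1)a(g)\qquad(g\in\sigma).\tag{2}$$

Associate with $(x,S)$ the open $\sqrt t$-neighborhood of $x+\sigma$. These tubes lie in a fixed ball and have volume at least $t^\beta/C$. A maximal subfamily with disjoint tubes therefore has at most $Ct^{-\beta}$ members.

The tube of any $(x,S)$ meets the tube of some member $(x',S')$. Hence there are $g\in\sigma$ and $g'\in\sigma'$ with $|(x-x')+(g-g')|\le2\sqrt t$. It follows that $(x-x')\cdot(g-g')\le t$, and (1) gives $\Gamma(x',g)\le3t$.

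The function $a=\Gamma(x',\cdot)-\Gamma(x,\cdot)+t$ is affine on $S$. It satisfies $a\ge\Gamma(x',\cdot)\ge0$ there, and $a(g)\le4t$. Now (2) gives the first inequality, and the second follows by symmetry.

*Proof of the lemma.* Since $\operatorname{dom}\varphi\subset B$, the function $\varphi^*$ is finite and 1-Lipschitz, and the supremum defining it is attained. Let $R$ be the set of points having a subgradient in $B$. For $x\in R$ choose such a subgradient $g_x$, and put

$$\tau(x)=\min_{|g|=2}\Gamma(x,g),\qquad S(x)=\{g\in2B\mid\Gamma(x,g)\le\tau(x)\}.$$

Since $\Gamma(x,\cdot)$ is 2-Lipschitz, $\tau(x)\le4$. The set $S(x)$ contains $g_x$ and a point of norm 2, so its diameter is at least 1. We treat three kinds of points.

*Points of $R$ with $\tau(x)\le\varepsilon$.* Apply Proposition 1 with $t=\varepsilon$ to the pairs $(x,S(x))$. Put each representative $x'$ in $Y$ and $g_{x'}$ in $G$. Then $\ell_{g_{x'}}(x)\ge\varphi(x)-C\varepsilon$, which gives (c) at $x$. Every subgradient $g\in B$ at $x$ lies in $S(x)$, so $\Gamma(x',g)\le C\varepsilon$. This gives (b) for these $g$.

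*Points of $R$ with $t/2<\tau(x)\le t$, where $t=2\varepsilon,4\varepsilon,\dots$.* We shall cover these points by the family $\mathscr P_t$. As every $g\in B$ is a subgradient at some point of $R$, this will complete the proof of (b).

Here $S(x)$ contains a ball about $g_x$, so

$$\|v\|_x=\max\{v\cdot(g-g')\mid g,g'\in S(x)\}$$

is a norm. Moreover $S(x)$ is the whole set $\{\Gamma(x,\cdot)\le\tau(x)\}$. Indeed, if that set contained a point outside $2B$, the segment joining it to $g_x$ would contain a point of norm 2 at which $\Gamma(x,\cdot)<\tau(x)$. By convexity along rays from $g_x$, therefore,

$$|v\cdot(g-g_x)|\le\|v\|_x\max\{1,\Gamma(x,g)/\tau(x)\}\qquad(g\in R^n).\tag{3}$$

Consequently, if $\|v\|_x\le\tau(x)$,

$$\varphi(x+v)-\varphi(x)-g_x\cdot v=\sup_g\,[v\cdot(g-g_x)-\Gamma(x,g)]\le\tau(x)\le t.\tag{4}$$

Apply Proposition 1 to the pairs $(x,S(x))$, fix a representative $x'$, and let $x$ be any point it represents. Since $\Gamma(x',\cdot)\le C\tau(x')$ on $S(x)$, inequality (3) at $x'$ gives $\|v\|_x\le C\|v\|_{x'}$ for all $v$. The affine function $\Gamma(x,\cdot)-\Gamma(x',\cdot)$ has gradient $x'-x$ and absolute value at most $Ct$ on $S(x')$. Hence $\|x-x'\|_{x'}\le Ct$.

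Using an Auerbach basis, choose a parallelotope $\Pi$ centered at 0 with

$$\{\|v\|_{x'}\le\delta t/n\}\subset\Pi\subset\{\|v\|_{x'}\le\delta t\}.$$

Here $\delta=\delta(n)$ is so small that $\|v\|_x\le t/2$ on $2\Pi$ for all $x$ represented by $x'$. Among these $x$ take a maximal set that is $\delta t/n$-separated in the norm $\|\cdot\|_{x'}$. It has at most $C$ points, by comparison of volumes. The corresponding parallelotopes $x+\Pi$ cover all the points represented by $x'$, and they satisfy (a) by (4). Doing this for each representative gives $\mathscr P_t$.

*Points of $B\setminus R$.* Let $\psi(x)=\max_{g\in B}\ell_g(x)$. This function is 1-Lipschitz, and $\psi^*$ equals $\varphi^*$ on $B$ and $+\infty$ elsewhere. For $x\in B\setminus R$, a maximizing $g$ has norm 1, since an interior maximizer would be a subgradient of $\varphi$ at $x$. For $s\ge0$ we then have

$$\psi(x+sg)\le\psi(x)+s=\ell_g(x+sg).$$

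Thus $\psi=\ell_g$ on the segment $[x,x+g]$. Apply Proposition 1 with $t=\varepsilon$ to the function $\psi^*$ and the pairs $(g,[x,x+g])$. The representative slope $g'$ satisfies $\psi(x)-\ell_{g'}(x)\le C\varepsilon$. Adding these slopes to $G$ proves (c) and the lemma.

**3. Discarding terms of a finite sum.** We use the following theorem of Lovett and Meka [10].

PROPOSITION 2. *Let $e_1,e_2,\dots$ be vectors in $R^N$, and let $\lambda_l\ge0$ satisfy $\sum_l\exp(-\lambda_l^2/16)\le N/16$. There is $\chi\in[-1,1]^N$, with at least $N/2$ coordinates equal to $\pm1$, such that $|\chi\cdot e_l|\le\lambda_l|e_l|$ for every $l$.*

In [10] there are finitely many vectors and the coordinates are arbitrarily close to $\pm1$. The form above follows by compactness.

DEFINITION 2. If $F$ is convex and finite on $2P$, its *deflection* on $P$ is $\sum_v[F(v)-F(x_P)]$, the sum being over the vertices of $2P$.

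The proof of the next proposition follows the scheme of Matoušek [11] and Siegel [15]. Their nets are built from sign patterns of hyperplanes. We use the variable $x+g$ instead, which is available for all convex functions.

PROPOSITION 3. *Let finitely many convex functions $f_i$ be finite on $2P_1,\dots,2P_J$, and write $F_w=\sum w_if_i$. Let $w^0$ be a vector of positive weights, and let $D_j$ be the deflection of $F_{w^0}$ on $P_j$. Let numbers $0<\eta_j\le1$ and $K\ge1$ linear forms in $w$ be given. Then there is $w\ge0$ with at most*

$$C\Big(K+\sum_j\eta_j^{-\gamma}\Big)$$

*nonzero coordinates, such that the forms take the same values at $w$ as at $w^0$, and $|F_w-F_{w^0}|\le\eta_jD_j$ on $P_j$ for every $j$.*

*Proof.* Write $f_i=h_{ij}+A_{ij}$, where $A_{ij}$ is an affine function supporting $f_i$ at the center of $P_j$. Let $s_{ij}$ be the sum of $h_{ij}$ over the vertices of $2P_j$. Then $0\le h_{ij}\le s_{ij}$ on $2P_j$, and $\sum_iw_i^0s_{ij}=D_j$. In affine coordinates in which $P_j=[-1,1]^n$, every subgradient of $h_{ij}$ at a point of $P_j$ has norm at most $s_{ij}$.

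For each $j$, add to the given forms $\sum_iw_is_{ij}$ and the $n+1$ coefficients of $\sum_iw_iA_{ij}$. All these forms will be preserved. In particular there will be no error on $P_j$ if $D_j=0$, so we may suppose that every $D_j>0$.

Put $N_0=K+\sum\eta_j^{-\gamma}$. Suppose that the current vector $w$ has $N\ge C_0N_0$ nonzero coordinates, and set

$$M_j=\theta(N/N_0)\eta_j^{-\gamma}.$$

The constant $\theta\le\frac12$ will be chosen small, and then $C_0\ge1/\theta$ large. Thus $M_j\ge1$ and $\sum M_j\le\theta N$. Let $I$ be the set of $i$ with $w_i>0$ and $w_is_{ij}\le D_j/M_j$ for all $j$. Each $j$ excludes at most $M_j$ indices, so $|I|\ge N/2$. We shall replace $w_i$ by $w_i(1+\chi_i)$ for $i\in I$.

Fix $j$, write $M=M_j$, and use coordinates in which $P_j$ is the cube. For $i\in I$ put $u_i=w_ih_{ij}/D_j$. At each $x\in P_j$ select a subgradient $a_i(x)$ of $u_i$, and put $a(x)=\sum_{i\in I}a_i(x)$. Then $|a_i(x)|\le1/M$ and $|a(x)|\le1$. Write

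$$z(x)=x+a(x),\qquad L_i^y(x)=u_i(y)+a_i(y)\cdot(x-y).$$

Suppose that $|z(x)-z(y)|\le\rho$. By monotonicity of subgradients, both $|x-y|$ and $|a(x)-a(y)|$ are at most $\rho$. Also

$$0\le u_i(x)-L_i^y(x)\le(a_i(x)-a_i(y))\cdot(x-y).$$

The numbers on the right are each at most $2\rho/M$, and their sum is at most $\rho^2$. Hence

$$\sum_{i\in I}(u_i(x)-L_i^y(x))^2\le2\rho^3/M.\tag{5}$$

For $k\ge0$ let $\rho_k=2^{-k}M^{-1/n}$, and let $Z_k$ be a maximal subset of $P_j$ whose images under $z$ are $\rho_k$-separated. Call $(y,y')\in Z_k\times Z_{k+1}$ a *link of order $k$* if $|z(y)-z(y')|\le2\rho_k$. Then $|Z_0|\le CM$, and there are at most $CM2^{nk}$ links of order $k$. We impose two sets of conditions on $\chi$.

First, for $y\in Z_0$ we require that the affine function $\sum\chi_iL_i^y$ vanish. This amounts to $n+1$ linear equations.

Second, for a link $(y,y')$ of order $k$, the vectors $(L_i^{y'}(x)-L_i^y(x))_{i\in I}$, $x\in R^n$, span a space of dimension at most $n+1$. We require $|\chi\cdot e|\le4\sqrt{n(k+1)}$ for each $e$ in an orthonormal basis of this space.

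Given $x\in P_j$, choose $y_k\in Z_k$ with $|z(x)-z(y_k)|\le\rho_k$. Consecutive points form links, and

$$u_i(x)=L_i^{y_0}(x)+\sum_{k\ge0}[L_i^{y_{k+1}}(x)-L_i^{y_k}(x)].$$

By (5), the conditions imply

$$\Big|\sum_{i\in I}\chi_iu_i(x)\Big|\le C\sum_{k\ge0}\sqrt{k+1}\,\rho_k^{3/2}M^{-1/2}\le CM^{-1/\gamma}.\tag{6}$$

Impose these conditions for all $j$, together with the equations that preserve the linear forms. An equation corresponds to $\lambda_l=0$ in Proposition 2. The sum in that proposition is thus at most

$$K+(n+2)J+C\sum_jM_j\Big(1+\sum_{k\ge0}2^{nk}e^{-n(k+1)}\Big)\le(n+2)N_0+C\theta N.$$

For suitable $\theta$ and $C_0$ this is at most $N/32\le|I|/16$, so $\chi$ exists. Changing its sign if necessary, we may suppose that at least $N/8$ of its coordinates equal $-1$. The new weights are nonnegative, and at most $7N/8$ of them are nonzero. By (6), $F_w$ changes on $P_j$ by at most $C(\theta N/N_0)^{-1/\gamma}\eta_jD_j$.

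Repeat until $N<C_0N_0$. The errors are dominated by a geometric series with sum $C(\theta C_0)^{-1/\gamma}\eta_jD_j$. This is at most $\eta_jD_j$ when $C_0$ is large, which proves the proposition.

**4. Proof of the upper bounds.** We first comment on (A). Suppose that $Q>-\infty$ and that $x_0$ is interior to a simplex with vertices $v_j$ on which $Q<+\infty$. For a fixed small $\lambda>0$, the point $x_0-\lambda(x-x_0)$ lies in the simplex for every $x\in B$. By convexity, for almost all $\xi$,

$$\lambda Q(x,\xi)\ge(1+\lambda)Q(x_0,\xi)-\max_jQ(v_j,\xi),$$

and the right side is integrable. This proves the claim made after (A).

The lower bound in (A) cannot simply be omitted. Take $X=[-1,1]$ and $Q(x,\xi)=\xi x$ with $\xi$ a Cauchy variable. Under the convention $(+\infty)+(-\infty)=+\infty$ of [17], $Q$ is finite only at 0. Every $Q_\nu$ is linear, so no $\varepsilon$-model exists for $\varepsilon<1$.

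Linearity of the second stage is not needed for the upper bounds, and we prove them in the following form.

THEOREM 1′. *Let $X\subset B$ be compact and convex. Let $Q(\cdot,\xi)$ be lower semicontinuous and convex on $X$, with its infimum over each relatively open ball measurable in $\xi$. If* (A) *holds, then so do the upper bounds in Theorems 1 and 2.*

For a linear second stage and a polytope $X$, the function $Q(\cdot,\xi)$ has a polyhedral epigraph [16], and the infima are semialgebraic functions of $\xi$. Thus Theorem 1′ applies.

*Proof.* Set all the functions equal to $+\infty$ outside $X$. By Fatou's lemma $Q$ is closed. Subtracting a constant, we may suppose that $m=0$. Let $0<\varepsilon\le\frac12$. It suffices to reach accuracy $C\varepsilon$.

For Theorem 1 put $H=2$, and let $L$ range over $1,2,4,\dots,L_*$, where $1/\varepsilon\le L_*<2/\varepsilon$. For Theorem 2 put $H=+\infty$ and use only $L=1$. Let $\varphi$ equal $Q$ where $Q\le H$ and $+\infty$ elsewhere, and let $\ell_g$ refer to this $\varphi$.

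Apply the lemma to each $\varphi/L$. We obtain sets $Y_L$, parallelotopes with union $U_L$, and, after multiplying the slopes by $L$, sets $G_L\subset LB$. For $g\in G_L$ put

$$b_{g,L}=\min\{H,\ell_g-\varepsilon L\}.$$

This function is continuous, concave, and strictly less than $Q$ on $X$. We shall find $\nu$ such that, for every $L$,

$$|Q_\nu-Q|\le2\varepsilon L\ \text{ on }Y_L\cup U_L,\qquad Q_\nu\ge b_{g,L}\ \text{ on }X\quad(g\in G_L).\tag{7}$$

*A finite measure.* We use the usual consistency argument (compare [8]). Take an independent sample $\xi_1,\dots,\xi_k$ from $\mu$, and put $f_i=Q(\cdot,\xi_i)$ and $w_i^0=1/k$. Almost surely each $f_i$ is finite on the sets $Y_L$ and at the vertices of the doubled parallelotopes, hence on the doubled parallelotopes themselves. By the strong law and [14, Theorem 10.8], $F_{w^0}$ converges to $Q$ at these points and uniformly on each parallelotope.

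Let $b$ be one of the functions $b_{g,L}$. By lower semicontinuity, (A), and monotone convergence, each point of $X$ lies in a relatively open ball $O$ with

$$\int\inf_{O}Q(\cdot,\xi)\,d\mu>\sup_Ob .$$

A finite subcover and the strong law show that almost surely $F_{w^0}>b$ on $X$ for all large $k$.

By (a) of the lemma and $0\le\varphi\le H$ on $\operatorname{dom}\varphi$, the deflection of $Q$ on a parallelotope with parameters $t,L$ is at most $2^n\min(tL,H)$. We may therefore fix a sample for which the corresponding deflection of $F_{w^0}$ is at most $2^{n+1}\min(tL,H)$, $|F_{w^0}-Q|\le\varepsilon L$ on $Y_L\cup U_L$, and $F_{w^0}>b_{g,L}$ on $X$.

*Linear forms.* For each $b=b_{g,L}$ there are affine functions $a_i\le f_i$ with $\sum w_i^0a_i\ge b$ on $X$. To see this, note that at any one point some choice of affine minorants makes $\sum w_i^0a_i-b$ positive. By compactness, finitely many such choices serve for all points of $X$. The resulting functions $\sum w_i^0a_i-b$ are convex and their maximum is positive on $X$. By separation, some convex combination of them is nonnegative on $X$, and we take the same combination of the minorants.

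Any $w\ge0$ that preserves the $n+1$ coefficients of $\sum w_ia_i$ now satisfies $\sum_{w_i>0}w_if_i\ge b$ on $X$. As linear forms we take these coefficients for every $b$, the sums $\sum w_if_i(y)$ for $y\in Y_L$, and $\sum w_i$.

*The count.* Apply Proposition 3, giving a parallelotope with parameters $t,L$ the accuracy

$$\eta=\frac{\varepsilon L}{2^{n+1}\min(tL,H)}<1 .$$

The result is a probability measure $\nu$ satisfying (7). Its number of scenarios is at most

$$C\sum_L\ \sum_{t=\varepsilon,2\varepsilon,4\varepsilon,\dots<8}t^{-\beta}\Big(\frac{\min(t,H/L)}{\varepsilon}\Big)^{\gamma},\tag{8}$$

where the terms with $t=\varepsilon$ account for the linear forms.

If $n\ge4$, then $\beta>\gamma$ and each inner sum is at most $C\varepsilon^{-\beta}$. If $n=3$, then $\beta=\gamma=1$ and each inner sum is at most $C\varepsilon^{-1}\log(1/\varepsilon)$. There are at most $C\log(1/\varepsilon)$ values of $L$ for Theorem 1 and one value for Theorem 2.

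If $n\le2$, put $\kappa=(\gamma-\beta)/2>0$. For both theorems $\min(t,H/L)^\gamma\le Ct^{\beta+\kappa}L^{-\kappa}$, so the whole of (8) is at most $C\varepsilon^{-\gamma}$. In each case we have the asserted number of scenarios.

*The accuracy.* Let $|g|\le L$. By (7) and (b) of the lemma, there is $y\in\operatorname{dom}\varphi$ with

$$g\cdot y-\varphi(y)\ge\varphi^*(g)-C\varepsilon L,\qquad Q_\nu(y)\le\varphi(y)+2\varepsilon L.\tag{9}$$

Furthermore,

$$Q_\nu(x)\ge\ell_g(x)-C\varepsilon L\qquad\text{whenever }Q_\nu(x)<H.\tag{10}$$

For $x\in U_L$ this follows from the first part of (7). For other $x$ it follows from the second part and (c).

If $H=+\infty$, then $\varphi=Q$, and (9) and (10) give $|Q_\nu^*-Q^*|\le C\varepsilon$ on $B$. Since $v(c)=-Q^*(-c)$, this is the accuracy required for Theorem 2.

Now let $H=2$. We claim that for all $g\in R^n$,

$$Q_\nu^*(g)\ge\varphi^*(g)-C\varepsilon(1+|g|),\tag{11}$$

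$$Q_\nu(x)\ge\ell_g(x)-C\varepsilon(1+|g|)\qquad\text{whenever }Q_\nu(x)\le1.\tag{12}$$

For $|g|\le L_*$, use (9) and (10) with the least $L\ge|g|$. Otherwise write $g=\lambda g_0$ with $|g_0|=L_*$, so that $1<\lambda\le\varepsilon|g|$. Since $0\le\varphi\le2$ on its domain,

$$\lambda\varphi^*(g_0)\le\varphi^*(g)\le\lambda\varphi^*(g_0)+2\lambda .$$

The point $y$ given by (9) for $g_0$ satisfies $g_0\cdot y\ge\varphi^*(g_0)-C$ and $Q_\nu(y)\le6$. Thus $g\cdot y-Q_\nu(y)\ge\varphi^*(g)-C\lambda$, which proves (11). If $Q_\nu(x)\le1$, then (10) gives

$$\ell_g(x)\le\lambda\ell_{g_0}(x)\le\lambda(Q_\nu(x)+C)\le Q_\nu(x)+(C+1)\lambda,$$

which proves (12).

Finally, for any closed function $\psi$ and $\delta>0$, conjugate duality gives

$$\min_{|x'-x|\le\delta}\psi(x')=\sup_g\,[g\cdot x-\psi^*(g)-\delta|g|].$$

Take $\delta=C\varepsilon$. With $\psi=Q_\nu$, inequality (11) yields (i) of Definition 1. With $\psi=\varphi$, inequality (12) yields (ii). Hence $\nu$ is a $C\varepsilon$-model, and the proof is complete.

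**5. The exponents cannot be lowered.** Let $r=1/(2\sqrt n)$ and $X=[-2r,2r]^n\subset B$, and let $\varepsilon$ be small. In both examples $\mu$ is uniform on a finite set $\Xi$, and the second-stage cost has the form

$$\min\{y_1\mid y_1-y_2=a\cdot x-b,\ y_1,y_2\ge0\}=(a\cdot x-b)^+ .$$

*The first example.* We show that $N_n(\varepsilon)$ and $V_n(\varepsilon)$ are at least $\varepsilon^{-\gamma}/C$. Write $x=(\bar x,s)\in R^{n-1}\times R$. For a positive integer $M$ put $h=r/(2nM)$, and take the $M^n$ scenarios

$$f_{jk}(x)=\tfrac14(s-h\,j\cdot\bar x-hk)^+,\qquad j\in\{1,\dots,M\}^{n-1},\quad k\in\{1,\dots,M\}.$$

Then $Q$ is $\frac12$-Lipschitz, and $Q\le m+1$ on $X$.

Let $\nu$ be an $\varepsilon$-model. By (ii), $Q_\nu\ge Q-2\varepsilon$ on $X$. For $x\in[-r,r]^n$, apply (i) at the $2^n$ points $x+(\pm2\varepsilon,\dots,\pm2\varepsilon)$. We obtain a point in each open orthant at $x$ where $Q_\nu\le Q(x)+C\varepsilon$, and $x$ lies in the convex hull of these points. Thus the function

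$$E=Q_\nu-Q=\sum d_{jk}f_{jk},\qquad d_{jk}=\nu_{jk}-M^{-n},$$

satisfies $|E|\le C\varepsilon$ on $[-r,r]^n$.

For $\bar x\in[-r,r]^{n-1}$, all breakpoints of $E(\bar x,\cdot)$ lie in $[-r/2,r/2]$. Let $\zeta$ be a fixed smooth function that equals 1 on this interval and has support in $(-r,r)$. Two integrations by parts give

$$\Phi(\bar x,\omega):=\sum d_{jk}e^{-i\omega h(j\cdot\bar x+k)}=4\int E(\bar x,s)\,\frac{d^2}{ds^2}\big(\zeta(s)e^{-i\omega s}\big)\,ds .$$

Put $\Omega=2\pi/(hr)$. By Plancherel's theorem in $s$,

$$\int_{[-r,r]^{n-1}}\int_\Omega^{2\Omega}|\Phi|^2\,d\omega\,d\bar x\le C\Omega^4\varepsilon^2 .$$

In the variables $(\omega h\bar x,\omega h)$, the function $\Phi$ is a trigonometric polynomial with coefficients $d_{jk}$. The region of integration contains a full period cube, and the Jacobian $h(\omega h)^{n-1}$ is at most $Ch$. By Parseval's identity the left side is at least $(Ch)^{-1}\sum d_{jk}^2$. Hence

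$$\sum d_{jk}^2\le CM^3\varepsilon^2.$$

If $\nu$ uses at most half of the scenarios, then $\sum d_{jk}^2\ge M^{-n}/2$, and so $M^{n+3}\ge\varepsilon^{-2}/C$. Take $M$ to be the integer part of a sufficiently small multiple of $\varepsilon^{-2/(n+3)}$. Then every $\varepsilon$-model has more than $M^n/2\ge\varepsilon^{-\gamma}/C$ scenarios.

Suppose instead that $|v_\nu-v|\le\varepsilon$ on $B$. By the minimax theorem,

$$\max_{c\in B}\,[v_\nu(c)-c\cdot x]=\min_{x'\in X}\,[Q_\nu(x')+|x'-x|].$$

For $x\in X$ the corresponding expression for $Q$ equals $Q(x)$, so the right side is within $\varepsilon$ of $Q(x)$. In particular $Q_\nu\ge Q-\varepsilon$ on $X$. A minimizing $x'$ therefore satisfies

$$Q(x)+\varepsilon\ge Q_\nu(x')+|x'-x|\ge Q(x)-\varepsilon+\tfrac12|x'-x|.$$

Thus $\nu$ is a $4\varepsilon$-model, and the bound for $V_n$ follows.

*The second example.* We show that $N_n(\varepsilon)\ge\varepsilon^{-\beta}\log(1/\varepsilon)/C$ and $V_n(\varepsilon)\ge\varepsilon^{-\beta}/C$. Put $\delta=4\varepsilon$ and $r_k=r+k\delta$. Let $\Sigma$ be a maximal set of unit vectors with $|u-u'|^2\ge2\delta/r$ for $u\ne u'$. Then $|\Sigma|\ge\varepsilon^{-\beta}/C$.

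Let $\Lambda\ge2$ be a constant to be chosen, and let $K$ be the largest integer with $\Lambda^K\delta\le\frac12$. Scale the data of $K|\Sigma|$ scenarios so that

$$Q(x)=\sum_{k=1}^K\sum_{u\in\Sigma}\Lambda^k(u\cdot x-r_k)^+ .$$

Here $m=0$. Any $Q_\nu$ is obtained by multiplying these terms by factors $w_{ku}\ge0$. The points $x_{ku}=(r_k+\delta)u$ lie in $X$ when $\varepsilon$ is small.

At $x_{ku}$ the term $(k,u)$ equals $\Lambda^k\delta$, and every other term of level $k$ or higher vanishes. A term $(k-j,u')$ can be positive there only if $|u-u'|^2<2(j+1)\delta/r$. There are at most $C(j+1)^n$ such terms, and each is at most $\Lambda^{k-j}(j+1)\delta$. We may therefore choose $\Lambda=\Lambda(n)$ so that the lower levels contribute at most $\Lambda^k\delta/8$ in all. Then $Q(x_{ku})\le\frac98\Lambda^k\delta<1$.

Let $\nu$ be an $\varepsilon$-model. Within distance $\varepsilon$ of $x_{ku}$ the term $(k,u)$ is at least $\frac34\Lambda^k\delta$. Condition (i) thus gives

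$$\tfrac34w_{ku}\Lambda^k\delta\le\tfrac98\Lambda^k\delta+\tfrac14\delta,$$

so that every $w_{ku}<2$. If some $w_{ku}$ were zero, we would have $Q_\nu(x_{ku})\le\frac14\Lambda^k\delta$, and (ii) would give

$$\tfrac34\Lambda^k\delta\le\tfrac14\Lambda^k\delta+\tfrac14\delta,$$

which is false. Hence $\nu$ uses all $K|\Sigma|$ scenarios, and the bound for $N_n$ follows.

For $V_n$, keep only the level $k=1$. Then $v(-u)\ge-r_1$ for each $u\in\Sigma$. If $\nu$ omits the scenario $u$, then $Q_\nu(x_{1u})=0$, and so $v_\nu(-u)\le-r_1-4\varepsilon$. All $|\Sigma|$ scenarios are therefore needed. This completes the proofs of Theorems 1 and 2.
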